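# Minimax Regret of Switching-Constrained Online Convex Optimization: Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$-round online convex optimization on the Euclidean unit ball, against an adaptive adversary, with fewer than $K$ switches. Chen, Yu, Lawrence and Karbasi determined the minimax regret up to a constant factor. We determine it up to an absolute additive constant, for all $K\le T$. Let $s=T\bmod K$. In one dimension the regret is $c_K\sqrt{T^2+s(K-s)}+O(1)$, where $c_K$ is the normalized value of their fugal game, and we prove that
$$c_K=\sqrt{2/\pi}\,\Big(K+\tfrac49\ln K+O(1)\Big)^{-1/2}.$$
In higher dimensions the regret is exactly $\sqrt{(T^2+s(K-s))/K}$. The logarithm comes from timing the switches adaptively: in one dimension with $T\ge K^{3/2}$, a schedule fixed in advance needs at least $\frac49\ln K-O(1)$ extra switches to match the optimal player. The proof combines second-order corrections of the Gaussian potential with a curvature bound for the fugal game.

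## 1 Introduction

In online convex optimization (OCO), a player repeatedly commits to an action and then learns a convex loss. Her regret compares her total loss with that of the best single action. When changing an action is expensive, it is natural to cap the number of changes. The player must then decide when to move as well as where.

We study the game of Chen et al. [5]. In round $t=1,\dots,T$ the player picks $x_t$ in the Euclidean unit ball of $\mathbb R^n$. The adversary sees $x_t$ and picks $w_t$ in the same ball. Fewer than $K$ indices may satisfy $x_{t+1}\ne x_t$, so the play consists of at most $K$ constant *blocks*. The minimax regret is
$$\mathcal R(T,K)=\inf_{x_1}\sup_{w_1}\cdots\inf_{x_T}\sup_{w_T}\Big(\sum_t w_t\cdot x_t+\Big\|\sum_t w_t\Big\|\Big),$$
where the infima respect the cap. Replacing losses by their linearizations shows that the value is the same for convex losses with gradients of norm at most one.

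The order of $\mathcal R(T,K)$ is known to be $T/\sqrt K$. In one dimension, however, the known upper and lower bounds on the leading constant do not agree. They also leave open how much a player with many switches gains by choosing the switching times online. This paper answers both questions.

## 2 Related Work

The closest work is [5], whose main theorem states that
$$\frac T{\sqrt{2K}}\le\mathcal R\le\Big\lceil\frac TK\Big\rceil\sqrt{\frac{2(K+1)}\pi}\quad(n=1),\qquad \frac T{\sqrt K}\le\mathcal R\le\Big\lceil\frac TK\Big\rceil\sqrt K\quad(n>1).$$
The upper bounds use mini-batching [3]. The one-dimensional lower bound uses the *fugal game*, in which block lengths are real and the adversary holds a sign throughout each block. Its value with horizon $T\ge0$ and initial bias $Z$ is given by $r_1(T,Z)=\max\{T,|Z|\}$ and
$$r_{k+1}(T,Z)=\inf_{|x|\le1}\ \max_{w=\pm1}\ \inf_{0\le t\le T}\big[twx+r_k(T-t,Z+wt)\big].\tag{1}$$
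Write $u_k(z)=r_k(1,z)$ and $c_K=u_K(0)$. Chen et al. compute $c_1,\dots,c_4$. They also prove $c_KT\le\mathcal R\le c_KT+2K$ for $n=1$, using a threshold strategy that we refine.

Without a switching cap, the value is $\sqrt T$ in higher dimensions [1, 5] and asymptotically $\sqrt{2T/\pi}$ in one dimension [6, 11]. Sub- and supersolutions of parabolic equations are an established tool for such games [7, 10, 12], and the Gaussian potential that we correct is the one used for two experts [9, 10]. Rebalancing at hitting times also appears in the discretization of stochastic integrals [8].

Other work on limited switching treats different models. These include finite action sets [2], oblivious adversaries and strongly convex losses [13], budgets on total movement [14], and continuum limits for experts with switching costs [4]. We know of no published sharpening of the bounds displayed above.

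## 3 Contributions

**Theorem 1 (Minimax regret).** There is an absolute constant $C$ such that the following holds for all $1\le K\le T$, with $s=T\bmod K$.

(a) For $n=1$,
$$\Big|\mathcal R(T,K)-c_K\sqrt{T^2+s(K-s)}\Big|\le C\qquad\text{and}\qquad\Big|\frac2{\pi c_K^2}-K-\frac49\ln K\Big|\le C .$$

(b) For $n>1$, $\ \mathcal R(T,K)=\sqrt{(T^2+s(K-s))/K}$.

Part (a) is the main contribution. Part (b) follows from the arguments of [1, 5] once block lengths are kept integral. Substituting the second estimate of (a) into the first gives an explicit formula.

**Corollary 2.** For $n=1$, uniformly in $1\le K\le T$,
$$\mathcal R(T,K)=\sqrt{\frac{2\,(T^2+s(K-s))}{\pi K}}\Big(1-\frac{2\ln K}{9K}\Big)+O\Big(1+\frac T{K^{3/2}}\Big).$$
In particular, if $T\ge K^{3/2}$ then $\mathcal R(T,K)=\sqrt{2/\pi}\;T\,(K+\frac49\ln K+O(1))^{-1/2}$.

The constant $1/\sqrt2$ of [5] is attained at $K=2$, but the limiting constant is $\sqrt{2/\pi}$. The logarithmic term is out of reach of fixed mini-batches.

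**Proposition 3 (Fixed schedules).** For $n=1$, a player whose $K$ blocks are fixed in advance has worst-case regret at least $\sqrt{2/\pi}\;T/\sqrt{K+1}$.

*Proof.* Let the block lengths be $M_i$, and let the adversary hold an independent uniform sign $\xi_i$ on block $i$. The expected regret $\mathbb E|\sum M_i\xi_i|$ is convex and symmetric in $(M_i)$, so it is smallest at $M_i=T/K$. There it equals $T\binom{2j}j4^{-j}$ with $j=\lfloor K/2\rfloor$. Wallis' inequality $\binom{2j}j4^{-j}\ge(\pi(j+\frac12))^{-1/2}$ finishes the proof. ∎

The additive error in Theorem 1(a) cannot be made to vanish as $T\to\infty$. Take $K=2$ and $T$ odd. By holding a sign $w$ with $wx_1\ge0$ until the switch, the adversary secures $\min_t\max\{t,T-t\}=(T+1)/2$. In contrast, $c_2\sqrt{T^2+1}=T/2+o(1)$.

Sections 4 and 5 place the value between two explicit potentials. Section 6 compares it with the fugal game and completes the proof. The technical lemmas are proved in the Supplementary Material.

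## 4 Lower Bound

Let $Q(T,k)$ be the minimum of $\sum_{i\le k}M_i^2$ over nonnegative integers with sum $T$. Integers satisfy $M^2\ge(2j+1)M-j(j+1)$, with equality for $M\in\{j,j+1\}$. Hence balanced partitions are optimal, and
$$Q(T,k)=\max_{j\in\mathbb Z}\big[(2j+1)T-j(j+1)k\big]=\frac{T^2}k+k\,\chi(T/k).\tag{2}$$
The maximum is attained at $j=\lfloor T/k\rfloor$. The function $\chi(x)=\{x\}(1-\{x\})$ is 1-Lipschitz with values in $[0,\frac14]$. In particular, $KQ(T,K)=T^2+s(K-s)$.

### 4.1 Dimension $n>1$

We use the adversary of [5], which adapts that of [1]. At the start of a block it picks a unit vector having nonnegative inner product with both the player's action and the sum of the past losses. It holds this vector throughout the block. The player's loss is nonnegative, and a block of length $M_i$ raises $\|\sum w_t\|^2$ by at least $M_i^2$. Thus $\mathcal R(T,K)\ge\sqrt{Q(T,K)}$.

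### 4.2 Dimension $n=1$

Following [5], let $R_k(T,Z)$ be the value with $T$ rounds, at most $k$ blocks, and payoff $\sum w_tx_t+|Z+\sum w_t|$. It is nondecreasing in $T$, since the adversary can play zero. It is 1-Lipschitz in $Z$, and
$$|Z|\le R_k(T,Z)\le R_1(T,Z)=\max\{T,|Z|\}.\tag{3}$$

Let $\varphi$ be the standard normal density, and put
$$g(y)=\int|y+\xi|\,\varphi(\xi)\,d\xi,\qquad b(y)=\frac1{8+y^2}.$$
For variables $(v,Z,\rho)$ with $v,\rho>0$, we abbreviate
$$\sigma=\sqrt v,\qquad y=Z/\sigma,\qquad N=v/\rho^2,\qquad \varepsilon=N^{-1/2},\qquad \gamma=\varphi(y)/\sigma .$$
With absolute constants $A_0,A\ge1$ fixed in Appendix A, define
$$G=\sigma g(y),\qquad H=-\rho^2\gamma\Big(\frac{11}{18}y^2+\frac49\ln N\Big),\qquad P=G+H,$$
$$\beta=(A+\rho\varepsilon^{3/2})\,b(y),\qquad B=\beta-A_0\rho\varepsilon^{3/2}\varphi(y).$$
For integers $k,T\ge1$, the two potentials are
$$F_k^\pm(T,Z)=(P\pm B)(v,Z,\rho)\quad\text{at}\quad v=Q(T,k),\ \ \rho=\max\{1,T/k\}.$$
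Write $q=\lfloor\rho\rfloor$. By (2), $\min\{k,T\}\le N\le\frac54\min\{k,T\}$.

Here $G$ is the Gaussian potential, $H$ is its second-order correction, and $B$ absorbs errors. Informally, a block of length $t$ against the sign $w$ changes $P$ by a linear term plus $\gamma\,(t-\rho+\frac{2wZ}{3N})^2$. So the player should switch early when the bias moves away from zero and late when it moves back. The coefficient $\frac49$ is the square of this $\frac23$.

**Lemma 4 (One step for the adversary).** There is an absolute $k_0\ge5$ with the following property. If $k,T\ge k_0$ and $F_k^-(T,Z)>|Z|$, then $F_k^-(T,Z)\le T$, and there is $p\in\mathbb R$ such that
$$F^-_{k'}(T-t,Z+wt)-pwt\ge F_k^-(T,Z)\qquad(w=\pm1).$$
This holds for $k'=k-1$ with every integer $1\le t\le4q$, and for $k'=k$ with $t=4q$.

**Proposition 5 (Lower bound for one dimension).** There is an absolute $C_0$ such that $R_{k-k_0}(T,Z)\ge F_k^-(T,Z)-C_0$ for all $k>k_0$, $T\ge1$ and $Z$.

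*Proof.* We induct on $T$. For $T\le k_0$ we have $F_k^\pm=|Z|+O(1)$ uniformly in $k$, which fixes $C_0$. Let $T>k_0$. By (3) we may assume $F_k^->|Z|$. If $k=k_0+1$, then $F_k^-\le T\le R_1$.

Otherwise take $p$ from Lemma 4. Given the first action $x$, the adversary picks a sign $w$ with $wx\ge-pw$. It repeats $w$ until the player switches or $4q$ rounds have passed, and then plays optimally. Note that $4q<T$.

If the player switches after $t\le4q$ rounds, the adversary secures $R_{k-1-k_0}(T-t,Z+wt)-pwt$. Otherwise it secures $R_{k-k_0}(T-4q,Z+4qw)-4qpw$, even if we grant the player a free switch at that time. In both cases the induction hypothesis and Lemma 4 give the claim. ∎

## 5 Upper Bound

We begin with a bound valid in every dimension. Run the strategy of [1] on a balanced partition. Before a block of length $M_i$, let $Z$ be the current bias plus the sum of past losses. Put $\alpha^2=\|Z\|^2+\sum_{j\ge i}M_j^2$ and play $x=-Z/\alpha$. The block's total loss vector $W$ has $\|W\|\le M_i$, so the next value $\alpha'$ satisfies
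$$x\cdot W+\alpha'\le-\frac{Z\cdot W}\alpha+\sqrt{\alpha^2+2Z\cdot W}\le\alpha .$$
Summing over blocks gives $\mathcal R(T,K)\le\sqrt{Q(T,K)}$, which completes Theorem 1(b). It also gives
$$R_k(T,Z)\le|Z|+T/\sqrt k+\sqrt k/2.\tag{4}$$

From now on $n=1$. We take $k_0$ large enough for both Lemma 4 and the next lemma.

**Lemma 6 (One step for the player).** If $k,T\ge k_0$, then $F_k^+(T,Z)\ge|Z|+\beta/2$. Moreover, there are $p\in\mathbb R$ and integers $1\le t_\pm\le4q$ such that
$$F^+_{k-1}(T-t_w,Z+w\theta)-pw\theta\le F_k^+(T,Z)\qquad(w=\pm1,\ 0\le\theta\le t_w).$$

**Proposition 7 (Upper bound for one dimension).** There are absolute $k_1,C_1$ such that $R_{k+k_1}(T,Z)\le F_k^+(T,Z)+C_1$ for all $k\ge k_0$, $T\ge1$ and $Z$.

*Proof.* A large $C_1$ covers $T\le k_0$, so let $T>k_0$. We induct on $k$.

Let $k=k_0$. If $|Z|\ge T$, the claim follows from (3) and Lemma 6. If $|Z|<T$, then $y^2\le k_0$, so $\beta/2\ge cT$ for some $c>0$ depending only on $k_0$. Choose $k_1\ge c^{-2}$ and apply (4).

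For $k>k_0$, take $p,t_\pm$ from Lemma 6 and put $j=k+k_1$. It suffices to prove
$$R_j(T,Z)\le\max_{w=\pm1}\ \max_{0\le\theta\le t_w}\big[R_{j-1}(T-t_w,Z+w\theta)-pw\theta\big].\tag{5}$$

Suppose first that $|p|\le1$. The player holds $x=-p$ until the block sum $W$ satisfies $wW>t_w-1$ for some sign $w$. At that moment $W=w\theta$ with $0\le\theta\le t_w$, and at least $t_w$ rounds have passed. Monotonicity in $T$ bounds her payoff by the right side of (5). If the game ends earlier, the same bound follows from (3).

If $p>1$, apply (5) with $1$ in place of $p$. The terms with $w=-1$ only grow when $1$ is replaced by $p$. The terms with $w=1$ are largest at $\theta=0$, by the Lipschitz property, and that term does not involve $p$. The case $p<-1$ is symmetric. ∎

**Corollary 8.** Uniformly in $1\le k\le T$ and $Z\in\mathbb R$,
$$R_k(T,Z)=P\big(Q(T,k),Z,T/k\big)+O(1+Tk^{-3/2}).\tag{6}$$

*Proof.* For $k\le2(k_0+k_1)$, both $R_k$ and $P$ are $|Z|+O(T)$. For larger $k$ we have $F^-_{k+k_0}-C_0\le R_k\le F^+_{k-k_1}+C_1$, and $|B|=O(1+Tk^{-7/4})$ in both potentials. By (2), a bounded change in $k$ changes $v$ by $O(\rho^2)$ and $\rho$ by $O(\rho/k)$. On the convex region $N\ge1$, differentiation gives
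$$|\partial_vP|=O(1/\sigma),\qquad|\partial_\rho P|=O(1).\tag{7}$$
So $P$ changes by $O(\rho/\sqrt k)$. ∎

## 6 Exact Minimax Bound

### 6.1 Fugal Game

By induction in (1), $r_k$ is homogeneous of degree one, and it is even and 1-Lipschitz in $Z$. Also $|Z|\le r_{k+1}\le r_k$. We use two further facts from [5]: $r_k\le R_k$ for integer $T$, and $u_2(z)=(1+z^2)/2$ for $|z|\le1$.

Set $M=1000$. Part (c) below says that a slightly longer horizon pays for overshooting a switching threshold.

**Lemma 9 (Optimal fugal moves).**

(a) Each $r_k$ is nondecreasing in $T$.

(b) Let $k\ge2$ and $|Z|<T$. There are $|x|\le1$ and $0<t_\pm\le T$ such that, with $(T_w,Z_w)=(T-t_w,Z+wt_w)$,
$$r_k(T,Z)=xwt_w+r_{k-1}(T_w,Z_w)\qquad\text{for both }w=\pm1 .$$

(c) This move has the following further property. If $k\ge3$ and $T_w-|Z_w|\ge M(k-1)^{3/2}$, then for $0\le\delta\le1$ and $\iota=\sqrt k-\sqrt{k-1}$,
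$$xw\delta+r_{k-1}(T_w-\delta-\iota,\ Z_w+w\delta)\le r_{k-1}(T_w,Z_w).$$

For the move in (b), convexity in $W$ gives
$$xW+|Z+W|\le r_k(T,Z)\qquad(-t_-\le W\le t_+).\tag{8}$$

The threshold strategy of [5] holds $x$ until the block sum satisfies $wW\ge t_w$ for some $w$. The overshoot is less than one, so it costs at most two, by (a) and the Lipschitz property. If the game ends first, (8) applies. When $|Z|\ge T$, both values equal $|Z|$. Induction therefore gives $r_k\le R_k\le r_k+2k$.

Now apply (6) at $(jT,jZ)$, divide by $j$, and let $j\to\infty$ through multiples of $k$. Since $P(j^2v,jZ,j\rho)=jP(v,Z,\rho)$, we obtain
$$r_k(T,Z)=P(T^2/k,Z,T/k)+O(Tk^{-3/2}).\tag{9}$$
We have $P(v,0,\rho)=\sqrt{2v/\pi}\,\big(1-\frac{2\ln N}{9N}\big)$, and so
$$c_K=\sqrt{\frac2{\pi K}}\Big(1-\frac{2\ln K}{9K}+O(1/K)\Big).\tag{10}$$
Since $c_K>0$, this proves the second estimate of Theorem 1(a).

### 6.2 Rounding at Constant Cost

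We next replace the error $2k$ by a constant. Call $T-|Z|$ the *slack* of a state. It drops by at most two per round.

**Lemma 10.** If $k\ge3$, $T$ is an integer and $Mk^{3/2}-2\le T-|Z|\le Mk^{3/2}$, then $R_{k-1}(T,Z)\le r_k(T,Z)+O(1)$.

*Proof.* Suppose $T\le4Mk^{3/2}$, and compare (6) for $k-1$ with (9) for $k$. Both error terms are $O(1)$. The arguments $v$ differ by $O(k)$, the arguments $\rho$ differ by $O(1)$, and $\sigma=\Theta(k)$. The claim follows from (7).

Otherwise assume by symmetry that $Z>0$. The player holds $-1$ until $T'=\lfloor4Mk^{3/2}\rfloor$ rounds remain. If the bias is then $Z'$, she has lost $Z-Z'$. Remaining time minus bias never increases, so $Z'\ge T'/2$. At this state, with $k-2$ blocks, $\sigma=O(k)$ and $y=\Omega(\sqrt k)$. Since $H\le0$ and $g(y)\le|y|+2\varphi(y)$, (6) gives $R_{k-2}(T',Z')\le Z'+O(1)$. Hence $R_{k-1}(T,Z)\le Z+O(1)\le r_k(T,Z)+O(1)$. ∎

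**Proposition 11.** There is an absolute $C_2$ such that, whenever $k\ge2$ and $T-|Z|\ge Mk^{3/2}$,
$$R_k(T,Z)\le r_k(T+\sqrt k,Z)+C_2 .$$

*Proof.* Let $C_2\ge4$ exceed the constant of Lemma 10. The case $k=2$ follows from $R_2\le r_2+4$.

For $k\ge3$, take $x,t_w,T_w,Z_w$ from Lemma 9 at the state $(T+\sqrt k,Z)$, and write $r=r_k(T+\sqrt k,Z)$. The player holds $x$ until either $wW\ge t_w$ for some $w$, or the slack falls below $Mk^{3/2}$. The resulting state $(T',Z')$ has $T'\le T-|W|$. Its slack is at least $Mk^{3/2}-2\ge M(k-1)^{3/2}$.

*Case 1: a threshold is reached.* Then $W=w(t_w+\delta)$ with $0\le\delta<1$. We have $T'+\sqrt{k-1}\le T_w-\delta-\iota$ and $T_w-|Z_w|\ge T'-|Z'|$. By induction and Lemma 9,
$$xW+R_{k-1}(T',Z')\le xw(t_w+\delta)+r_{k-1}(T_w-\delta-\iota,Z_w+w\delta)+C_2\le r+C_2 .$$

*Case 2: $-t_-<W<t_+$.* Lemma 10 applies at $(T',Z')$, so it suffices to show $xW+r_k(T',Z')\le r$. In (1), use the action $x$ and the duration $t=\min\{T',t_w-wW\}$. If $t=t_w-wW$, the next state has bias $Z_w$ and horizon at most $T_w$, so Lemma 9(a) and (b) apply. Otherwise the game ends with total displacement in $[-t_-,t_+]$, and (8) applies. ∎

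*Proof of Theorem 1(a).* Only the first estimate remains, and the case $K=1$ is immediate from (3).

If $T\ge MK^{3/2}$, Proposition 11 gives $c_KT\le\mathcal R\le c_K(T+\sqrt K)+C_2$. The estimate follows because $c_K=O(K^{-1/2})$ and $0\le\sqrt{T^2+s(K-s)}-T\le K^2/(8T)$.

If $T<MK^{3/2}$, write $Q=Q(T,K)$. Then (6) gives
$$\mathcal R=\sqrt{2Q/\pi}\,\Big(1-\frac{2\ln N}{9N}\Big)+O(1),\qquad N=K\big(1+O(K^2/T^2)\big).$$
Replacing $N$ by $K$ costs $O(\sqrt K(1+\ln K)/T)=O(1)$. Also $\sqrt Q/K=O(1)$, so (10) yields $\mathcal R=c_K\sqrt{KQ}+O(1)$. ∎

## 7 Conclusion

Theorem 1 gives the switching-constrained minimax regret on the Euclidean ball within an additive constant, for every horizon, budget and dimension. Balanced batches are exactly optimal when $n>1$. When $n=1$, adaptive timing gives a logarithmic gain in the effective number of switches.

We have no closed form for $c_K$, and we have not proved that $2/(\pi c_K^2)-K-\frac49\ln K$ converges. The values of $c_K$ in [5] give approximately $0.238$, $0.222$ and $0.216$ for $K=2,3,4$.

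# Supplementary Material

## A One-Step Estimates for the Potentials

Fix $k,T\ge k_0$ and $Z$. Unprimed quantities, including $\varphi=\varphi(y)$ and $b=b(y)$, refer to this state. Subscripts $Z$ and $v$ denote derivatives.

In this appendix, $C$ and the constants in $O(\cdot)$ are absolute and do not depend on $A$. The symbol $\tilde O$ also allows a fixed power of $\ln N$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $A$ fixed, uniformly in everything else. We choose $A_0$ first, then $A$, then $k_0$. Since $N\ge k_0$, we may assume that $N$ is large.

We use $g''=2\varphi$ and the standard Gaussian tail estimate
$$\frac{\varphi(y)}{C(1+y^2)}\le g(y)-|y|\le\frac{2\varphi(y)}{1+y^2}.\tag{11}$$

### A.1 Differential Identities

Let $\mathcal L=\frac12\partial_Z^2-\partial_v$. For any smooth $f$,
$$\mathcal L\big(v^{-\alpha/2}f(y)\big)=\tfrac12v^{-\alpha/2-1}(f''+yf'+\alpha f).$$
Direct calculation gives $\mathcal LG=0$, $G_v=\gamma$ and
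$$G_{ZZZ}=-\frac{2y\gamma}\sigma,\qquad G_{ZZZZ}=\frac{2(y^2-1)\gamma}v,\qquad \mathcal LH=\varepsilon^2\gamma\Big(\frac49y^2+\frac{y^2-1}6\Big).\tag{12}$$

Next, $b''+yb'=b^2(-2-2y^2+8y^2b)\le-b/4$. For $f=b-A_0\varphi$,
$$f''+yf'+\tfrac32f=(b''+yb'+\tfrac32b)-\tfrac12A_0\varphi .$$
The bracket equals $-b/2+O(b^2)$. We can therefore fix $A_0$ so that the right side is at most $-b/4$ for every $y$. Then
$$\mathcal LB\le-\beta/(8v).\tag{13}$$

### A.2 Moves

A *paid move* has $k'=k-1$ and an integer $1\le t\le4q$. The *free move* has $k'=k$ and $t=4q$. Let $v',\rho'$ be the parameters at $(k',T-t)$, and set
$$d=t-\rho,\qquad D=v'-v+t^2,\qquad a=-\tfrac23wy\varepsilon\rho .$$

For a paid move,
$$(|d|-1)_+^2\le D\le\frac k{k-1}d^2+|d|,\qquad\text{and } D=0\text{ if }t=q.\tag{14}$$
If $T<k$, this is clear from $\rho=1$ and $D=t^2-t$. If $T\ge k$, taking $j=q$ in (2) gives $D\ge(t-q)(t-q-1)$, which implies the lower bound. The second form of (2) gives
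$$D=\tfrac k{k-1}d^2+(k-1)\,\chi\big(\rho-\tfrac d{k-1}\big)-k\,\chi(\rho),$$
which implies the upper bound. Finally, a balanced partition has a part equal to $q$, so $D=0$ when $t=q$.

For the free move, (2) gives $0\le v-v'\le3qt$. Hence $\rho^2\le4q^2\le D\le t^2$, and also $\rho\le d\le3\rho$.

Every move therefore satisfies
$$0\le D\le C\rho^2,\quad|d|\le3(1+\sqrt D),\quad t^2\ge\frac{\rho^2}8-\frac D4,\quad|\rho'-\rho|\le C\varepsilon^2|d|.\tag{15}$$
The third bound uses $\rho\le2t+\sqrt D$. The fourth uses $|\rho'-\rho|\le|d|/(k-1)$ for paid moves and $|\rho'-\rho|\le t/k$ for the free move.

Since $\gamma\rho=\varepsilon\varphi$ and $\varepsilon^2\beta\ge(\varepsilon^2+\rho\varepsilon^{7/2})\,b$, we also have
$$\gamma|a|=O(\varepsilon^2b),\qquad\tilde O(\gamma\varepsilon^2\rho+\gamma\varepsilon^3\rho^2)=o(\varepsilon^2\beta).\tag{16}$$

### A.3 Taylor Expansions

Put $p_0=P_Z+\frac23\gamma y\varepsilon\rho$. For $0\le\theta\le t$, define
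$$\Delta_P(\theta)=P(v',Z+w\theta,\rho')-P-p_0w\theta,\qquad \Delta_B(\theta)=B(v',Z+w\theta,\rho')-B-B_Zw\theta .$$
We use $p=p_0\pm B_Z$ for $F^\pm$. The step inequality of Lemma 4 then reads $\Delta_P(t)\ge\Delta_B(t)$. That of Lemma 6 reads $\Delta_P(\theta)+\Delta_B(\theta)\le0$.

Between the two states, $v$ and $\rho$ change by factors $1+O(\varepsilon^2)$, and $y$ changes by $O(\varepsilon+\varepsilon^2|y|)$. So $b$ and $\beta$ change by bounded factors. The same holds for $\gamma$ when $|y|\le\ln N$.

**The term $B$, for all $y$.** For bounded $i,j$ we have $\partial_Z^i\partial_v^jB=O(\beta\sigma^{-i-2j})$, and $\partial_\rho B=O(\varepsilon^{3/2}b)$. Therefore
$$\Delta_B(\theta)=t^2\mathcal LB-\tfrac12(t^2-\theta^2)B_{ZZ}+O\big(\beta D/v+\varepsilon^3\beta+\varepsilon^{7/2}b|d|\big).$$
By (15), the last error is $o(\varepsilon^2\beta)+O(\varepsilon\beta\sqrt{D/v})$. By (13) and (15), $t^2\mathcal LB\le-\varepsilon^2\beta/64+\beta D/v$. The AM–GM inequality now gives
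$$\Delta_B(\theta)\le-\frac{\varepsilon^2\beta}{100}+\frac{C\beta D}v-\frac12(t^2-\theta^2)B_{ZZ}.\tag{17}$$

**The term $P$, for $|y|\le\ln N$.** In this range $\partial_Z^i\partial_v^jG=\tilde O(\gamma\sigma^{2-i-2j})$ when $i+2j\ge2$, and $\partial_Z^i\partial_v^j\partial_\rho^lH=\tilde O(\gamma\rho^{2-l}\sigma^{-i-2j})$. Taylor's theorem and $\mathcal LG=0$ give
$$\begin{aligned}
G(v-t^2,Z+wt)&=G+wtG_Z-\tfrac13wt^3G_{ZZZ}-\tfrac1{12}t^4G_{ZZZZ}+\tilde O(\gamma\varepsilon^3\rho^2),\\
G(v',Z+wt)&=G(v-t^2,Z+wt)+\gamma D+\tilde O(\gamma\varepsilon D),\\
H(v',Z+wt,\rho')&=H+wtH_Z+t^2\mathcal LH+\gamma\,\tilde O(\varepsilon^3\rho^2+\varepsilon^2D+\varepsilon^2\rho|d|).
\end{aligned}$$
By (12), up to these errors $\Delta_P(t)/\gamma$ equals
$$D+\frac{2wy}{3\sigma}\,t(t^2-\rho^2)-\frac{(y^2-1)\,t^4}{6v}+t^2\varepsilon^2\Big(\frac49y^2+\frac{y^2-1}6\Big).$$
The second term is $-2ad+O(|y|\varepsilon d^2)$. The last two terms sum to $a^2+\tilde O(\varepsilon^2\rho|d|)$. By (15) and $\rho\ge1$,
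$$|y|\varepsilon d^2=O(|a|)+\tilde O(\varepsilon D),\qquad \varepsilon^2\rho|d|=O(\varepsilon^2\rho+\varepsilon^3\rho^2+\varepsilon D).$$
With (16), this yields
$$\Delta_P(t)=\gamma\,(D-2ad+a^2)+\tilde O(\gamma\varepsilon D)+O(\varepsilon^2b)+o(\varepsilon^2\beta).\tag{18}$$
The same derivative bounds give
$$\Delta_P'(\theta)=2\gamma\theta+\tilde O(\gamma\varepsilon\rho).\tag{19}$$

### A.4 Proof of Lemma 4

Suppose $F_k^->|Z|$, and put $\zeta=\beta/(\sigma\varphi)$. From $H\le0$, (11) and the definition of $\beta$,
$$\zeta\le\frac2{1+y^2}+A_0\varepsilon^{5/2},\qquad \varepsilon^{5/2}\frac b\varphi\le\zeta\le(A+1)\,\varepsilon\,\frac b\varphi .$$
Thus $b/\varphi=O(\varepsilon^{-5/2})$, so $|y|=O(\sqrt{\ln N})$ and (18) applies.

Moreover, $\zeta=o(1)$. This follows from the last inequality when $y^2\le\frac14\ln N$, and from the first otherwise. Since $\sigma\le\frac54\varepsilon T$, we also get $F_k^-\le\sigma(|y|+1+A_0)\le T$.

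By (17) and (18), for some $\omega=\tilde O(\varepsilon)+C\zeta$ with $0\le\omega\le\frac12$,
$$\Delta_P(t)-\Delta_B(t)\ge\gamma\,(D-2ad+a^2-\omega D)+\frac{\varepsilon^2\beta}{100}-C\varepsilon^2b-o(\varepsilon^2\beta).$$
For the free move the bracket is nonnegative, because $D\ge\rho^2$ and $|ad|=\tilde O(\varepsilon\rho^2)$. For a paid move, $|d|\le1+\sqrt D$, so the bracket is at least
$$(\sqrt D-|a|)^2-2|a|-\omega D\ge-2|a|-2\omega a^2 .$$
By (16), $\gamma|a|=O(\varepsilon^2b)$ and $\gamma\omega a^2=\tilde O(\gamma\varepsilon^3\rho^2+\varepsilon^4\beta)=o(\varepsilon^2\beta)$. Since $b\le\beta/A$, in both cases
$$\Delta_P(t)-\Delta_B(t)\ge\varepsilon^2\beta\Big(\frac1{100}-\frac CA-o(1)\Big).$$
This is nonnegative once $A$, and then $k_0$, is large. ∎

### A.5 Proof of Lemma 6

**Case 1: $|y|\le\ln N$.** We have $|H|+A_0\rho\varepsilon^{3/2}\varphi=\tilde O(\varepsilon^2\sigma\varphi)$. By (11), this is at most $G-|Z|$. Hence $F_k^+\ge|Z|+\beta$.

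Let $t=t_w$ be $q$ plus the integer obtained by rounding $a$ toward zero. Since $|a|=o(\rho)$, we have $q/2\le t\le2q$.

If $|a|<1$, then $t=q$, $D=0$ and $|d|<1$. If $|a|\ge1$, then $|d-a|\le2$ and $|d|\le2|a|$. In both cases (14) gives
$$D=O(a^2)=\tilde O(\varepsilon^2\rho^2),\qquad D-2ad+a^2\le6|a|+O(\varepsilon^2a^2).$$
So $\Delta_P(t)\le C\varepsilon^2b+o(\varepsilon^2\beta)$, by (16) and (18). Integrating (19) and using $t\ge\rho/4$ gives
$$\Delta_P(\theta)\le\Delta_P(t)-\tfrac12\gamma(t^2-\theta^2).$$

Since $b''>0$ for $|y|\ge2$, we have $b''\ge-C\varphi$. Therefore $B_{ZZ}\ge-\tilde O((A+\rho)\varphi/v)=-o(\gamma)$. Adding (17), we obtain
$$\Delta_P(\theta)+\Delta_B(\theta)\le-\varepsilon^2\beta\Big(\frac1{100}-\frac CA-o(1)\Big)\le0$$
once $A$, and then $k_0$, is large.

**Case 2: $|y|>\ln N$.** Here $\sigma e^{-y^2/4}=o(\varepsilon^2\beta)$, because $\varepsilon^2\beta\ge\sigma\varepsilon^{9/2}b$. Both $P-|Z|$ and $B-\beta$ are $O(\sigma e^{-y^2/4})$. Hence $F_k^+\ge|Z|+\beta/2$.

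Take $t_\pm=q$, so that $D=0$. At the new point the bias has the same sign, and its normalized value is at least $0.9|y|$ in absolute value. So $P$ differs from the absolute bias by $O(\sigma e^{-y^2/4})$ there as well. Also $p_0-\operatorname{sign}Z=O(e^{-y^2/4})$. Thus $\Delta_P(\theta)=o(\varepsilon^2\beta)$.

Finally, $b''>0$ gives $t^2B_{ZZ}\ge-O(\sigma e^{-y^2/4})$. Now (17) yields $\Delta_P(\theta)+\Delta_B(\theta)\le0$. ∎

## B Curvature of the Fugal Function

We do not assume that $u_k$ is convex or differentiable. Call $(m,h)$ a *tangent pair* of $u_k$ at $z\in(-1,1)$ if $h>0$, $u_k(z)=h+mz$, and
$$u_k(z+\delta)\le h+m(z+\delta)+\frac{9kh}{2(1-z^2)}\,\delta^2+o(\delta^2)\qquad(\delta\to0).\tag{20}$$

**Lemma 12 (Curvature bound).** For $k\ge2$, the function $u_k$ has a tangent pair at every $z\in(-1,1)$.

*Proof.* For $k=2$, take $m=z$ and $h=(1-z^2)/2$. Assume the claim for $k$, and put $\Lambda=9k$.

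*Step 1: monotonicity.* For $T>|Z|$, homogeneity and (20) give $r_k(T-\delta,Z)\le r_k(T,Z)-h\delta+O(\delta^2)$. So on any interval $[T_1,T_2]$ with $T_1\ge|Z|$, the continuous function $r_k(\cdot,Z)$ attains its minimum only at $T_1$. It is therefore strictly increasing for $T\ge|Z|$. In particular, $u_k(z)>|z|$ on $(-1,1)$.

*Step 2: the optimal move.* For $|x|<1$, let
$$\eta(x)=\min_{-1<z'\le1}\frac{u_k(z')+xz'}{1+z'}.$$
The ratio is positive and tends to infinity as $z'\to-1$. Near $z'=1$ it equals $(1+x)z'/(1+z')+O((1-z')^2)$, because $|z'|\le u_k(z')\le u_2(z')$. So the minimum is attained in the interior. The function $\eta$ is positive and concave, hence continuous.

Taking $z'=1$ shows $\eta(-x)\le(1-x)/2$. On the other hand, $\eta(x)/(1-x)\to\infty$ as $x\to1$. Indeed, fix $\delta\in(0,1)$. For $z'\le-1+\delta$ the ratio is at least $(1-x)(1-\delta)/\delta$. For the remaining $z'$ it stays bounded away from zero as $x\to1$, by Step 1.

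It follows that $\eta(x)/\eta(-x)$ takes every positive value. Given $z\in(-1,1)$, choose $x$ with $(1+z)\eta(x)=(1-z)\eta(-x)$. For $w=\pm1$, put
$$h_w=\eta(wx),\qquad m_w=wh_w-x,\qquad \ell_w(z')=h_w+m_wz',\qquad L=h_++h_- .$$
Then $h_w=L(1-wz)/2$ and $\ell_+(z')-\ell_-(z')=L(z'-z)$.

Since $u_k$ is even, each line $\ell_w$ lies below $u_k$ on $[-1,1]$ and touches it at an interior point $z_w$. The tangent pair at $z_w$ must therefore be $(m_w,h_w)$. The Lipschitz property gives $|m_w|\le1$, so $\ell_w\le u_k$ on all of $\mathbb R$.

Comparing the two lines gives $z_-\le z\le z_+$. Both inequalities are strict, since by (20) two lines of different slopes cannot touch from below at the same point. Set
$$\alpha_w=1+wz_w,\qquad \tau_w=\frac{w(z_w-z)}{\alpha_w}\in(0,1).$$
Then $1-\tau_w=(1+wz)/\alpha_w$ and $z+w\tau_w=(1-\tau_w)z_w$. For $0\le t\le1$,
$$twx+r_k(1-t,z+wt)\ge twx+h_w(1-t)+m_w(z+wt)=\ell_w(z),$$
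with equality at $t=\tau_w$. Against any other action $\tilde x$, the adversary can choose $w$ with $w\tilde x\ge wx$. Hence
$$u_{k+1}(z)=\ell_w(z)=xw\tau_w+r_k(1-\tau_w,z+w\tau_w)\qquad(w=\pm1).\tag{21}$$

*Step 3: perturbing the move.* At the bias $z+\delta$, use the action $x+\xi$. Choose the durations that lead to the normalized biases
$$z_w'=z_w-\frac{2-\alpha_w}{\Lambda h_w}\,\xi .$$
These choices are admissible for small $\delta$ and $\xi$, and (1) gives
$$u_{k+1}(z+\delta)\le\max_w\Big[(1+wz+w\delta)\,\frac{u_k(z_w')+(x+\xi)z_w'}{1+wz_w'}-(x+\xi)(z+\delta)\Big].$$
By (20) at $z_w$, the fraction is at most
$$h_w+\frac{z_w}{\alpha_w}\,\xi-\frac{2-\alpha_w}{2\Lambda h_w\alpha_w^2}\,\xi^2+o(\xi^2).$$
So for $\xi=O(\delta)$, the bracket is at most
$$u_{k+1}(z)+m_w\delta+w\tau_w\xi-\frac{\xi\delta}{\alpha_w}-\frac{(1+wz)(2-\alpha_w)}{2\Lambda h_w\alpha_w^2}\,\xi^2+o(\delta^2).$$

Let $S=\tau_++\tau_-$. Take $\xi=-L\delta/S+c\delta^2$, with $c$ chosen so that the two expansions agree through order $\delta^2$. This is possible because $m_+-m_-=L$ and $S>0$.

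To that order, their common value is their average $\mathbb E$ under the weights $\tau_{-w}/S$. The term $w\tau_w\xi$ cancels in this average. Put $m=\mathbb Em_w$ and $h=\mathbb Eh_w>0$, so that $u_{k+1}(z)=h+mz$. We get
$$u_{k+1}(z+\delta)\le h+m(z+\delta)+\tfrac12\Gamma\delta^2+o(\delta^2),\qquad 
\Gamma=\mathbb E\Big[\frac{2L}{S\alpha_w}-\frac{L^2(1+wz)(2-\alpha_w)}{S^2\Lambda h_w\alpha_w^2}\Big].$$

*Step 4: bounding $\Gamma$.* Let $\lambda_w=2\tau_w/(1-wz)\ge\tau_w$. Then $(2-\alpha_w)/\alpha_w=(1-wz)(1-\lambda_w)/(1+wz)$, and substitution gives
$$(1-z^2)\,\Gamma=4\,\mathbb E\Big[h_w(1-\tau_w)\Big(\frac1S-\frac{1-\lambda_w}{\Lambda S^2}\Big)\Big].$$
We have $(1-\tau_w)(1-\lambda_w)\ge1-2\lambda_w$. Since $h\ge L\min_w\tau_w/S$, we also have $\mathbb E[h_w\lambda_w]=2L\tau_+\tau_-/S\le2hS$. Maximizing a quadratic in $1/S$ now yields
$$\frac{(1-z^2)\,\Gamma}h\le\frac4S-\frac{4(1-4S)}{\Lambda S^2}\le\Lambda\Big(1+\frac4\Lambda\Big)^2\le\Lambda+9,$$
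where the last step uses $\Lambda\ge18$. Thus $(m,h)$ is a tangent pair of $u_{k+1}$ at $z$. ∎

**Lemma 13 (Finite increments).** Let $k\ge2$, let $(m,h)$ be a tangent pair of $u_k$ at $z$, and put $\kappa=9kh/(1-z^2)$. Then
$$u_k(z')\le h+mz'+\kappa(z'-z)^2\qquad\text{whenever }|z'-z|\le\frac{1-z^2}{72k}.$$

*Proof.* Let $f(z')$ be the left side minus the right side. By (20), $f$ vanishes at $z$ and is negative at nearby points. Suppose $f(z_1)>0$ for some $z_1$ in the stated range. Then $f$ has a negative local minimum at a point $z_2$ strictly between $z$ and $z_1$.

Put $\delta=z_2-z$, and take a tangent pair $(m_2,h_2)$ at $z_2$. Comparing the local minimum with (20) gives
$$m_2=m+2\kappa\delta,\qquad 2\kappa(1-z_2^2)\le9kh_2 .$$
Since $f(z_2)<0$, we have $h_2=u_k(z_2)-m_2z_2\le h+3\kappa|\delta|\le\frac{11}8h$. Hence $2(1-z_2^2)\le\frac{11}8(1-z^2)$. This contradicts $1-z_2^2\ge1-z^2-2|\delta|\ge\frac34(1-z^2)$. ∎

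*Proof of Lemma 9.* Part (a) is clear for $k=1$. For $k\ge2$ it follows from Step 1, together with $r_k=|Z|$ for $T\le|Z|$.

For part (b) with $k=2$, take $x=-Z/T$ and $t_w=(T-wZ)/2$. For $k\ge3$, rescale (21).

For part (c), Step 2 shows that $u_{k-1}$ has a tangent pair $(m,h)$ at $z=Z_w/T_w$ with $m=wh-x$. Put
$$\mu=T_w-|Z_w|,\qquad T'=T_w-\delta-\iota\ge T_w/2,\qquad z'=(Z_w+w\delta)/T'.$$
Then $|z'-z|\le3/T'$ and $1-z^2\ge\mu/T_w$. Since $\mu\ge432(k-1)$, Lemma 13 applies. Multiplying its conclusion by $T'$ gives
$$r_{k-1}(T',Z_w+w\delta)\le r_{k-1}(T_w,Z_w)-xw\delta-h\iota+\frac{162(k-1)\,h}\mu .$$
Finally, $162(k-1)/\mu\le0.162/\sqrt{k-1}\le1/(2\sqrt k)\le\iota$. ∎
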